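# The Size of Realizable Reduced-Order Models of Multiport RCL Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving Padé-type methods approximate the transfer function of an $m$-port RCL circuit, to relative accuracy $\varepsilon$ on a disc about a positive expansion point, by a model of dimension $O(m\log(1/\varepsilon))$. In general, such a model is not a circuit. We study the size of reduced models that are required to be circuits with the same terminals, built from positive resistors, capacitors, and inductors, without inductive coupling or transformers. For $m\ge 64$ and $\varepsilon\le m^{-C}$, where $C$ is an absolute constant, we show that the worst-case number of nodes is $\exp(\Theta(m\log^2(1/\varepsilon)))$. In this range, no such reduction method can guarantee a size polynomial in $m$ and $1/\varepsilon$. The same bounds hold for the reduction of RC circuits to RC circuits, also on any fixed band of positive frequencies. We further obtain matching bounds for approximating only the first $q$ moments, provided that $q$ exceeds an absolute constant.

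## 1 Introduction

The interconnect of an integrated circuit is modeled by very large networks of resistors, capacitors, and inductors. Before simulation, these networks are replaced by smaller models, which should retain as much of the original structure as possible. Ideally, the smaller model is again an RCL circuit.

Krylov-subspace methods have moved steadily toward this goal. PRIMA [14] matches moments of the transfer function and preserves passivity. Freund's SPRIM [5, 6] also preserves reciprocity and the second-order form of the circuit equations, and it matches twice as many moments. What projection does not preserve is the sign pattern of the nodal matrices. Freund points out that, in general, no RCL network corresponds to the reduced transfer function [7].

There are several ways around this difficulty. One can admit ideal transformers [1]. One can read a netlist off the reduced matrices, without a guarantee that the element values are positive [18]; see [17] for recent work on projection that preserves the ports. One can also eliminate nodes one at a time, as in TICER [16], at some cost in accuracy. On the theoretical side, every positive-real one-port can be realized without transformers [4], although this may take more elements than the degree suggests [9]. Milton and Seppecher [13] treat multi-terminal networks at a single frequency. We know of no earlier bounds on the size of a circuit with positive elements that approximates a general multiport circuit over a range of frequencies.

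In this paper, we prove such bounds. Throughout, circuits have no inductive coupling, and the reduced circuit has the same terminals as the given one. Its topology is otherwise arbitrary. We show that, for $m\ge64$ ports and accuracy $\varepsilon\le m^{-C}$ on a disc about the expansion point,

$$\exp\bigl(\Theta(m\log^2(1/\varepsilon))\bigr)$$

nodes are sufficient and, in the worst case, necessary. For fixed $m\ge 64$, the best worst-case error with $N$ nodes is therefore $\exp(-\Theta(\sqrt{(\log N)/m}))$ as $N\to\infty$. This decays more slowly than any power of $N$, whereas the error of SPRIM decays geometrically with the dimension.

The lower bound passes through reversible Markov chains. It uses the fact that rotations obstruct small positive realizations, an idea that is classical in the theory of positive systems [3]. Recent results on the size of exact positive realizations, and of reversible chains with prescribed modes, are given in [12] and [2]. A related negative result for graphs is that exact multicommodity flow sparsifiers need unbounded size [11]. These results do not apply to our problem: a circuit with floating capacitors and inductors is not a positive system, and only an approximation of its terminal response is prescribed. Our main step is to construct circuits whose response forces every approximating circuit to encode a Markov chain.

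Section 2 defines the problem and states the main theorem. Section 3 constructs the reduced circuits. Section 4 passes from circuits to Markov chains, and Section 5 exhibits chains that cannot be reduced. Section 6 combines these results, and Section 7 lists open problems.

We write $c$ and $C$ for positive absolute constants, which may change from line to line. The Euclidean norm is $|\cdot|$, and matrices carry the spectral norm. For a symmetric matrix $A$, we set $A(u,u')=u^TAu'$ and $A(u)=A(u,u)$. Products, absolute values, and inequalities of functions on a finite set are understood pointwise.

## 2 RCL circuits and their reduction

In this section, we fix the class of circuits and the error measure, and we state the main result.

### 2.1 Circuit equations

An *$m$-port RCL circuit* is a finite connected graph whose nodes are a datum node $0$, terminals $1,\dots,m$, and $N$ internal nodes. Each branch $e$ has admittance $c_es^{\kappa_e}$. Here $c_e>0$, and $\kappa_e=1,0,-1$ for a capacitor, resistor, or inductor, respectively. An *RC circuit* has no inductors. We call $N$ the *size* of the circuit. After parallel elements of the same type are merged, the number of elements lies between $N$ and $3(N+m+1)^2$.

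For node voltages $u$ with $u_0=0$, let

$$P_\kappa(u)=\sum_{e=vw,\ \kappa_e=\kappa}c_e(u_v-u_w)^2 .$$

Port $a$ consists of terminal $a$ and the datum node. The transfer function has the special second-order form of [5]:

$$H(s)=B^TP(s)^{-1}B,\qquad P(s)=sP_1+P_0+\tfrac1sP_{-1},$$

where $B^T$ selects the terminal voltages. For real $s>0$, the circuit acts as a resistor network, and we use the following standard facts.

- **Maximum principle.** We have $0\le (P(s)^{-1})_{va}\le H_{aa}(s)$. The inverse of every principal submatrix of $P(s)$ is entrywise nonnegative.
- **Dirichlet principle.** We have $x^TH(s)^{-1}x=\min\{u^TP(s)u: B^Tu=x\}$.
- **Kron reduction.** Minimizing a form $\sum k_{vw}(u_v-u_w)^2$ with $k_{vw}\ge0$ over some of its variables gives a form of the same type in the others.

### 2.2 Moments and errors

Fix an expansion point $s_0>0$. After rescaling the element values, we may assume that $s_0=1$. Write $H(s)=\sum_i\mu_i(s-1)^i$. For real $y$, the function $y^THy$ has nonnegative real part on $|s-1|<1$. Carathéodory's coefficient inequality therefore gives $\|\mu_i\|\le2\|\mu_0\|$.

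For a second symmetric positive-real function $\tilde H$ and $1\le q\le\infty$, define

$$e_q=\frac1{\|\mu_0\|}\sum_{i<q}2^{-i}\|\mu_i-\tilde\mu_i\| .$$

In particular, $e_\infty$ bounds the relative error on the disc $|s-1|\le\frac12$. If $e_q\le1$, then $\|\mu_i-\tilde\mu_i\|\le6\|\mu_0\|$ for all $i$. Hence

$$e_\infty\le e_q+12\cdot2^{-q},\qquad \|H(s)-\tilde H(s)\|\le(e_q+12\ell^q)\|\mu_0\|\quad\text{for } |s-1|\le\ell\le\tfrac12. \tag{1}$$

The SPRIM model obtained from $j$ block-Krylov steps has second-order dimension at most $mj$ and is positive real. Under the nonsingularity assumptions of [5], it matches $2j$ moments [5, Theorem 2]. By (1), it attains $e_q\le\varepsilon$ with dimension $O(mq_\varepsilon)$, where

$$q_\varepsilon=\min\{q,\lceil\log_2(1/\varepsilon)\rceil\}.$$

### 2.3 The main result

Let $N(m,q,\varepsilon)$ be the least $N$ such that every $m$-port RCL circuit can be approximated with $e_q\le\varepsilon$ by an $m$-port RCL circuit of size at most $N$. Define $N_{\rm RC}(m,q,\varepsilon)$ in the same way, with both circuits required to be RC circuits.

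**Theorem 1.** *There are absolute constants $c,C>0$ such that the following statements hold for $N$, and also for $N_{\rm RC}$.*

*(a) If $m\ge1$, $1\le q\le\infty$, and $0<\varepsilon\le\frac12$, then $N(m,q,\varepsilon)\le(m/\varepsilon)^{Cmq_\varepsilon}$.*

*(b) If $m\ge64$, $C\le q\le\infty$, and $0<\varepsilon\le m^{-C}$, then $N(m,q,\varepsilon)\ge(1/\varepsilon)^{cmq_\varepsilon}$.*

In the range of (b), we thus have $\log N=\Theta(mq_\varepsilon\log(1/\varepsilon))$. The dimension bound for SPRIM has become the exponent in the size of the circuit. Part (a) is proved in Section 3, and part (b) in Section 6.

### 2.4 An interpolation lemma

Both proofs work at real values of $s$. The following lemma converts such values into moments.

**Lemma 1.** *Let $F(t)=\sum_iF_it^i$ with $\|F_i\|\le K$ and $K\ge1$. Let $0<\ell\le1/128$, and let $Q\ge1$ be an integer. If $\|F(j\ell/Q)\|\le\ell^Q$ for $j=0,\dots,Q$, then $\|F_i\|\le2K\ell^{Q/2-i}$ for all $i$.*

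*Proof.* Only $i\le Q$ needs to be considered. The polynomial $\sum_{i\le Q}F_i\ell^ix^i$ has norm at most $2K\ell^Q$ at the points $j/Q$. The coefficients of the $j$-th Lagrange polynomial for these points are at most $2^QQ^Q/(j!(Q-j)!)$ in modulus. The sum of these bounds is at most $(4e)^Q\le\ell^{-Q/2}$. ∎

## 3 Construction of reduced circuits

In this section, we prove the upper bound. We place each node at the vector of its voltages in finitely many experiments, and then round these positions to a grid. Short branches are stretched before rounding, so that the error does not depend on the size of the given circuit.

### 3.1 Approximation at real points

**Proposition 1.** *Let an $m$-port RCL circuit with $\|H(1)\|=1$ be given. Let $s_1,\dots,s_Q\in[1,2]$ and $0<\delta\le\frac12$. There is a circuit of size at most $(mQ/\delta)^{CmQ}$ with $\|H(s_j)-\tilde H(s_j)\|\le\delta$ for all $j$. It uses only resistors and the element types of the given circuit.*

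*Proof.* Consider the $D=mQ$ experiments $(a,j)$ in which, at $s=s_j$, a unit current enters at terminal $a$ and leaves at the datum node. Let $x_v\in\mathbb R^D$ list the voltages of node $v$. Let $f_v\in\{0,\pm1\}^D$ list the injected currents, and let $\Sigma$ be the diagonal matrix of the values of $s$. Since $P(s_j)\succeq P(1)/2$, we have

$$x_v\in[0,2]^D,\qquad \sum_{e=vw}c_e|x_v-x_w|^2\le4D. \tag{2}$$

Kirchhoff's current law at $v$ reads

$$\sum_{e=vw\text{ at }v}c_e\Sigma^{\kappa_e}(x_v-x_w)=f_v. \tag{3}$$

Let $0<\zeta<\frac12$. Partition $\mathbb R^D$ into cubes $\alpha$ of side $\zeta^{11}$, with centers $y_\alpha$. Let $Z$ be a random vector such that the coordinates of $Z/\zeta^2$ are independent and have a fixed smooth density supported in $[-1,1]$. Put $\phi_\alpha(x)=\Pr(x+Z\in\alpha)$. Differentiating the density gives

$$\sum_\alpha|\partial_\xi^2\phi_\alpha(x)|\le CD\zeta^{-4}|\xi|^2. \tag{4}$$

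The internal nodes of the new circuit are the cubes that meet $[-2,4]^D$. Its branches are of two kinds.

1. For each old branch $e=vw$ with $\xi=x_w-x_v\ne0$, put $\lambda=\max\{1,\zeta^5/|\xi|\}$. Join $\alpha$ to $\alpha'$ by an element of the type of $e$, with coefficient
$$c_e\lambda^{-2}\Pr(x_v+Z\in\alpha,\ x_v+\lambda\xi+Z\in\alpha').$$
2. For $a=0,\dots,m$, join node $a$ to $\alpha$ by a resistor of conductance $\phi_\alpha(x_a)/\zeta$.

Loops and elements with coefficient zero are omitted. Assign the trial voltages $y_\alpha$ to the cubes and $x_a+\zeta f_a$ to the nodes $a=0,\dots,m$. We estimate the violation of the current law, summed over all nodes.

Consider the elements that replace $e$. Their rounded voltage differences are within $\sqrt D\zeta^{11}$ of $\lambda\xi$. Moreover, $\lambda^{-2}\le|\xi|^2\zeta^{-10}$. Up to a total error of $4\sqrt D\zeta c_e|\xi|^2$, the currents that they draw from the cubes $\alpha$ are therefore

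$$c_e\Sigma^{\kappa_e}\xi\;\frac{\phi_\alpha(x_v+\lambda\xi)-\phi_\alpha(x_v)}{\lambda}.$$

If $\lambda>1$, then $\lambda|\xi|=\zeta^5$. By (4) and Taylor's formula, replacing $\lambda$ by $1$ causes a further total error of at most $CD\zeta c_e|\xi|^2$. After this replacement, (3) shows that the sum over $e$ equals $\sum_{a=0}^m\phi_\alpha(x_a)f_a$.

The resistor from $a$ to $\alpha$ carries the current $\phi_\alpha(x_a)\bigl(f_a+(x_a-y_\alpha)/\zeta\bigr)$. Whenever it is present, $|x_a-y_\alpha|\le2\sqrt D\zeta^2$. Together with (2), this shows that the trial voltages satisfy the current law, with the prescribed sources, up to a total residual $\eta\le CD^2\zeta$.

Subtract $\zeta f_0$ from all voltages. To ensure connectedness, join every node to the datum node by a conductance so small that the residual bound persists. The maximum principle for the new circuit now gives

$$|\tilde H_{ab}(s_j)-H_{ab}(s_j)|\le2\zeta+\eta\tilde H_{aa}(s_j).$$

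For $\eta\le\frac12$, the case $a=b$ yields $\tilde H_{aa}(s_j)\le6$. Thus $\|H(s_j)-\tilde H(s_j)\|\le CD^3\zeta$. Take $\zeta=c\delta/D^3$. The number of cubes is at most $(8\zeta^{-11})^D$. ∎

### 3.2 Proof of Theorem 1(a)

Scale the circuit so that $\|\mu_0\|=1$, and put

$$k=\min\{q,\lceil\log_2(24/\varepsilon)\rceil\},\qquad \ell=\varepsilon^{1/k}/128,\qquad Q=4k.$$

Apply Proposition 1 at the points $1+j\ell/Q$, $0\le j\le Q$, with $\delta=\ell^Q\ge\varepsilon^C$. Lemma 1 with $K=6$ gives $\|\mu_i-\tilde\mu_i\|\le12\ell^k$ for $i<k$. Hence $e_k\le\varepsilon/2$, and $e_q\le\varepsilon$ by (1). Since $k\le Cq_\varepsilon$, the size is as claimed. If the given circuit is an RC circuit, so is the new one. ∎

## 4 From circuits to Markov chains

In this section, we associate an LC circuit with every reversible Markov chain. We show that a small approximation of the circuit yields a small approximation of the chain.

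Here and in Section 5, there is a size parameter $\Xi\ge2$ and a tolerance $\delta\le\Xi^{-C}$, with $C$ sufficiently large. We write $O^*(t)$ for a quantity of norm at most $\Xi^{C'}t$, where $C'$ is an absolute constant that does not depend on this $C$. A quantity is *negligible* if it is $O^*(\delta^c)$. Negligibility survives square roots and multiplication by $O^*(1)$, and we use these operations only a fixed number of times. We write $a\approx b$ if $a-b$ is negligible, and $a\lesssim b$ if $a-b$ is bounded above by a negligible quantity.

### 4.1 The circuit of a chain

A *chain with $p$ outputs* consists of a finite set $\Omega$, a positive probability vector $\pi$, a generator

$$(Lf)(v)=\pi_v^{-1}\sum_wk_{vw}(f_v-f_w),\qquad k_{vw}=k_{wv}\ge0,$$

and functions $b_1,\dots,b_p\ge0$ with sum $1$. In $L^2(\pi)$, the operator $L$ is positive semidefinite. For $\tau>0$, the matrix $(1+\tau L)^{-1}$ is stochastic. The *response* of the chain is the $p\times p$ matrix

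$$G(z)=\bigl[\langle b_a,(1+z+L)^{-1}b_{a'}\rangle\bigr].$$

Let $0<\ell\le1/128$. Assume that $\|L\|\le\ell$ and that every $b_a$ has mean $1/p$. The *circuit of the chain* has internal nodes $(v,\sigma)$, where $v\in\Omega$ and $\sigma=\pm1$. For each index $j=(a,\sigma)$, it has two terminals $(j,+)$ and $(j,-)$, which we call *twins*. Thus there are $4p$ ports. The elements are as follows.

| Element | Endpoints | $c_e$ |
|---|---|---|
| capacitor | $(v,\sigma)$ and the datum node | $\pi_v/2$ |
| inductor | $(v,\sigma)$ and $(w,\sigma)$ | $k_{vw}/2$ |
| inductor | $(v,1)$ and $(v,-1)$ | $\ell\pi_v/4$ |
| inductor | $(v,\sigma)$ and each twin $(a,\sigma,\pm)$ | $\pi_vb_a(v)/4$ |

For any RCL circuit, we put $z=s^2$ and

$$A_z=P_{-1}+\sqrt z\,P_0+zP_1,\qquad W(z)=\sqrt z\,H(\sqrt z)^{-1}.$$

Then $x^TW(z)x$ is the minimum of $A_z$ over all voltages with terminal values $x$. Let $I=[1-\ell,1+\ell]$.

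For the circuit of the chain, with internal voltages $u$, the form $A_z$ equals

$$\langle u,(z+\hat L)u\rangle+\sum_{a,\sigma,\pm,v}\frac{\pi_vb_a(v)}4\,(x_{a,\sigma,\pm}-u_{v,\sigma})^2.$$

Here the inner product has weights $\pi_v/2$. The operator $\hat L$ acts as $L$ on functions even in $\sigma$, and as $L+\ell$ on odd functions. We record three consequences.

First, taking $u=0$ for the upper bound and dropping $\hat L$ for the lower bound, we obtain

$$\frac1{12p}\preceq W(z)\preceq\frac1{4p},\qquad z\in I. \tag{5}$$

Second, if one pair of twins has voltages $\pm1$ and all other terminals are grounded, then

$$x^TW(z)x=\frac1{2p}\quad\text{for all }z>0. \tag{6}$$

Third, if both twins $(j,\pm)$ have voltage $\alpha_j$ for every $j$, then

$$x^TW(z)x=\frac{|\alpha|^2}{2p}-\Phi_\alpha(z),\qquad \Phi_\alpha(z)=\langle b_\alpha,(1+z+\hat L)^{-1}b_\alpha\rangle, \tag{7}$$

where $b_\alpha(v,\sigma)=\sum_a\alpha_{a,\sigma}b_a(v)$. In particular,

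$$\Phi_\alpha(z)=\begin{cases}y^TG(z)y&\text{if }\alpha_{a,\sigma}=y_a,\\ y^TG(z+\ell)y&\text{if }\alpha_{a,\sigma}=\sigma y_a.\end{cases} \tag{8}$$

### 4.2 Key relations for an approximating circuit

Let $\Xi=p/\ell$. Consider any RCL circuit with the same terminals such that

$$\|W(z)-\tilde W(z)\|\le\delta,\qquad z\in I. \tag{9}$$

For the rest of this section, $A_z$, $P_\kappa$, and $c_e$ refer to this second circuit. Let $\mathcal V$ be the space of its voltage vectors that vanish at the terminals. We use the norm $\|u\|_A=A_1(u)^{1/2}$ on $\mathcal V$, and the dual norm for functionals $\beta(u)=\sum_v\beta_vu_v$. For $z\in I$, the forms $A_z$ and $A_1$ agree within a factor of two. The inverse $A_z^{-1}$ is taken on $\mathcal V$.

The twins allow us to replace the terminals by nonnegative current sources that do not depend on $z$.

**Proposition 2.** *There are functionals $\beta_j\ge0$ on $\mathcal V$, of norm $O^*(1)$, with the following property. If $|\alpha_j|\le1$ for all $j$ and $\beta_\alpha=\sum_j\alpha_j\beta_j$, then*

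$$F_\alpha(z):=\max_{u\in\mathcal V}\bigl(2\beta_\alpha(u)-A_z(u)\bigr)\approx\Phi_\alpha(z),\qquad z\in I. \tag{10}$$

*Proof.* Let $u_j$ minimize $A_{1+\ell}$ with voltages $\pm1$ at the twins $(j,\pm)$ and the other terminals grounded. By (6) and (9),

$$\frac1{2p}-2\delta\le A_1(u_j)\le A_{1+\ell}(u_j)\le\frac1{2p}+2\delta.$$

Let $\varphi_j$ be the pointwise absolute value of $u_j$. Taking absolute values increases none of the forms $P_\kappa$, so

$$P_0(\varphi_j)+P_1(\varphi_j)=O^*(\delta),\qquad P_{-1}(\varphi_j)\le\frac1{2p}+2\delta. \tag{11}$$

At every internal node, $u_j$ is a weighted mean of its values at the neighbors. Hence $\varphi_j$ is at most the corresponding mean, and $\beta_j:=-A_{1+\ell}(\varphi_j,\cdot)$ is nonnegative on $\mathcal V$.

The vector $\varphi_\alpha=\sum_j\alpha_j\varphi_j$ has the terminal values used in (7). By (11), $A_z(\varphi_\alpha,\cdot)=-\beta_\alpha+O^*(\sqrt\delta)$. Minimize $A_z(\varphi_\alpha+u)$ over $u\in\mathcal V$ and compare with (7). This gives

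$$F_\alpha(z)=\alpha^TE\alpha+\Phi_\alpha(z)+O^*(\sqrt\delta),\qquad \alpha^TE\alpha:=P_{-1}(\varphi_\alpha)-\frac{|\alpha|^2}{2p}. \tag{12}$$

The diagonal entries of the symmetric matrix $E$ are at most $2\delta$. To prove $E\approx0$, it therefore suffices to show that $\alpha^TE\alpha\gtrsim0$.

The function $Z(s)=sF_\alpha(s^2)$ is positive real. By Pick's theorem [8], the matrix $[(Z(s_i)+Z(s_k))/(s_i+s_k)]$ is positive semidefinite for any points $s_i>0$. Take $s_i=1+i\ell/(6Q)$, $0\le i\le2Q$, so that $s_i^2\in I$. Define numbers $r_i$ by

$$r(t)=\frac{(t^2+1)^Q}{\prod_i(t+s_i)}=\sum_i\frac{r_i}{t+s_i}.$$

Then $\sum_ir_i=1$, and

$$\sum_i|r_i|\le\frac{3^Q(12Q/\ell)^{2Q}}{(2Q)!}\le\ell^{-4Q}.$$

By the spectral theorem, $s\Phi_\alpha(s^2)$ is a nonnegative combination, of total weight at most $1$, of functions $s/(s^2+\omega^2)$ with $\omega^2\in[1,1+2\ell]$. The Pick form of such a function, evaluated at the vector $(r_i)$, equals $|r(\mathrm i\omega)|^2\le\ell^{2Q}$. Thus (12) implies

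$$0\le\alpha^TE\alpha+\ell^{2Q}+O^*(\ell^{-8Q}\sqrt\delta).$$

Choose the least $Q$ with $\ell^Q\le\delta^{1/20}$. The last two terms are then $O^*(\delta^{1/10})$. ∎

Now put $\beta=\sum_{a,\sigma}\beta_{a,\sigma}$ and $\beta'=\sum_{a,\sigma}\sigma\beta_{a,\sigma}$. Each of these sources excites essentially a single mode.

**Proposition 3.** *There are $h,g\in\mathcal V$ of norm $O^*(1)$, with $|g|\le h$ pointwise, such that $\beta(h)\approx1\approx\beta'(g)$ and*

$$A_z(h,\cdot)\approx(1+z)\beta,\qquad A_z(g,\cdot)\approx(1+\ell+z)\beta',\qquad z\in I. \tag{13}$$

*Proof.* Let $(\hat\beta,\lambda)$ be $(\beta,1)$ or $(\beta',1+\ell)$. By (8) and (10), the corresponding function $F$ satisfies $F(z)\approx1/(z+\lambda)$. Hence

$$\min\{A_z(u):\hat\beta(u)=1\}=1/F(z)\approx z+\lambda.$$

Let $u$ be the minimizer for $z=1$. The function $\psi(z)=A_z(u)-z-\lambda$ is concave, with $\psi\gtrsim0$ on $I$ and $\psi(1)\approx0$. Since $\psi(z)\le2\psi(1)-\psi(2-z)$, we have $\psi\approx0$ on $I$.

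Consider the residual $\rho_z=A_z(u,\cdot)-(z+\lambda)\hat\beta$. Its squared norm dual to $A_z$ is

$$A_z(u)-2(z+\lambda)+(z+\lambda)^2F(z)\approx0,\qquad z\in I.$$

As $\rho_z$ is a quadratic polynomial in $\sqrt z$, its three coefficients are negligible. So there is a negligible $\eta>0$, common to both cases, with $\|\rho_z\|\le\eta z$ for all $z\ge1$.

Put $z_*=\eta^{-1/2}$. Since $A_{z_*}\succeq A_1$,

$$\|u-(z_*+\lambda)A_{z_*}^{-1}\hat\beta\|_A\le\eta z_*.$$

Thus $u\approx z_*A_{z_*}^{-1}\hat\beta$. Set $h=z_*A_{z_*}^{-1}\beta$ and $g=z_*A_{z_*}^{-1}\beta'$. The inequality $|g|\le h$ follows from $|\beta'|\le\beta$ and the maximum principle. ∎

### 4.3 Recovering a chain

**Theorem 2.** *Let a chain be as in Subsection 4.1, and let $0<\delta\le(\ell/p)^C$. If an RCL circuit of size $N$ satisfies (9), then there is a chain with at most $N$ states and $p$ outputs such that $\|G(z)-\tilde G(z)\|\le\delta^c$ for $z\in[1,1+\ell]$.*

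*Proof.* For functions $f$ on the internal nodes, define

$$\tilde\pi_v=\beta_vh_v,\qquad \mathcal E(f)=\sum_{e=vw}c_eh_vh_w(f_v-f_w)^2.$$

On the support of $\tilde\pi$, put $\tilde b_a=(\beta_{a,1}+\beta_{a,-1})/\beta$.

Fix $y\in[-1,1]^p$ and $z\in[1,1+\ell]$. Let $\alpha_{a,\sigma}=y_a$ and $\alpha'_{a,\sigma}=\sigma y_a$, and set

$$\Psi=\max_f\bigl(2\beta_\alpha(hf)-(1+z)\beta(hf^2)-\mathcal E(f)\bigr).$$

Eliminate the nodes with $\tilde\pi_v=0$ from $\mathcal E$ by Kron reduction. Then divide $\tilde\pi$ and $\mathcal E$ by $\beta(h)\approx1$. This produces a chain, independent of $y$ and $z$, with $\Psi=\beta(h)\,y^T\tilde G(z)y$. We will show that

$$F_\alpha(z)\lesssim\Psi\lesssim F_{\alpha'}(z-\ell). \tag{14}$$

By (8) and (10), both ends are $\approx y^TG(z)y$, so (14) proves the theorem.

We use the classical ground-state identity, which is verified branch by branch. For $u\in\mathcal V$ and $t>0$,

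$$A_t(uf)=\sum_{e=vw}c_e\,t^{(\kappa_e+1)/2}u_vu_w(f_v-f_w)^2+A_t(u,uf^2). \tag{15}$$

The scalar functions $x^2/h$ and $gx^2/h^2$ are Lipschitz on the convex cone $|g|,|x|\le h$. Applying this along each branch, with $x=hf$, gives

$$\|hf^2\|_A+\|gf^2\|_A=O^*(1+\|hf\|_A)\qquad\text{if }|f|\le1. \tag{16}$$

*The first inequality in (14).* Let $u=A_z^{-1}\beta_\alpha$, and let $u^\pm=\max\{\pm u-h,0\}$. By (13) and $|\beta_\alpha|\le\beta$, there is a negligible $\eta$ with

$$A_z(u^\pm)\le A_z(\pm u-h,u^\pm)\le\pm\beta_\alpha(u^\pm)-(1+z)\beta(u^\pm)+\eta\|u^\pm\|_A\le\eta\|u^\pm\|_A .$$

Hence $u^\pm\approx0$. The truncated vector $u-u^++u^-\approx u$ has the form $hf$ with $|f|\le1$. Since $z\ge1$, relations (13), (15), and (16) give

$$A_z(hf)\gtrsim\mathcal E(f)+(1+z)\beta(hf^2).$$

Therefore $F_\alpha(z)\approx2\beta_\alpha(hf)-A_z(hf)\lesssim\Psi$.

*The second inequality in (14).* Truncation to $[-1,1]$ does not decrease the functional that defines $\Psi$. So it has a maximizer with $|f|\le1$. Comparison with $f=0$ gives $\mathcal E(f)\le2\beta(h)$. By (15) and (16), $\|hf\|_A^2=O^*(1+\|hf\|_A)$, and hence $\|hf\|_A=O^*(1)$.

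Apply (15) with $u=g$ and $t=z-\ell\le1$. We have $g_vg_w\le h_vh_w$ and $\beta'_vg_v\le\beta_vh_v$. Together with (13) and (16), this yields

$$A_{z-\ell}(gf)\lesssim\mathcal E(f)+(1+z)\beta(hf^2).$$

Furthermore,

$$|\beta_{\alpha'}(gf)-\beta_\alpha(hf)|\le\sum_{a,\sigma}\beta_{a,\sigma}(h-\sigma g)=\beta(h)-\beta'(g)\approx0 .$$

Using $gf$ as a trial vector in the definition of $F_{\alpha'}(z-\ell)$ proves the second inequality. ∎

## 5 Chains that cannot be reduced

In this section, we construct chains with $16d$ outputs whose approximations must cover a sphere in $\mathbb R^{dn}$. Only $2d$ coordinates are observed directly, and the others are recovered from a block-Krylov subspace. Let $d\ge1$, $n\ge3$, and $0<\ell\le1/128$. Put $D=dn$ and $\Xi=d\ell^{-n}$.

### 5.1 A random walk on four spheres

We begin with a continuous state space, which is discretized in the proof of Theorem 3. Let $\Omega$ consist of four copies of the unit sphere in $\mathbb R^D$, with points $(r,\xi)$, $1\le r\le4$, and with the uniform probability measure.

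Let $0<\gamma\le1/6$ be a parameter. Let $S$ be the cyclic shift of the coordinates, and let $R$ be the rotation by the angle $\gamma^{1/4}$ in the first two coordinates. Put

$$U_{23}=U_{32}^{-1}=S,\qquad U_{24}=U_{42}^{-1}=R,$$

and let all other $U_{rr'}$ be the identity. Define

$$\begin{aligned}(\mathcal L_0f)(r,\xi)&=2f(r,\xi)-f(r,S^d\xi)-f(r,S^{-d}\xi),\\ (\mathcal Lf)(r,\xi)&=(\mathcal L_0f)(r,\xi)+\gamma\sum_{r'\ne r}\bigl(f(r,\xi)-f(r',U_{rr'}\xi)\bigr).\end{aligned}$$

The generator is $L=2\theta\mathcal L$ with $\theta=\ell/10$, so that $\|L\|\le\ell$. If $\chi_r$ is the indicator of the $r$-th sphere, the outputs are

$$b_{r,i,\pm}=\chi_r\,\frac{1\pm\xi_i}{4d},\qquad 1\le i\le2d.$$

Let $x_r=\chi_r\xi$, a function with values in $\mathbb R^D$, and let $\Lambda=2-S^d-S^{-d}$. Then

$$\mathcal L\chi_r=\gamma(4\chi_r-1),\qquad \mathcal Lx_r=(\Lambda+3\gamma)x_r-\gamma\sum_{r'\ne r}U_{r'r}x_{r'} . \tag{17}$$

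The functions $\chi_r$ and $x_{r,i}$ are mutually orthogonal. They span a space $\mathcal X$ that is invariant under $\mathcal L$ and $\mathcal L_0$.

### 5.2 Key relations for an approximating chain

Consider any finite chain $(\tilde\Omega,\tilde\pi,2\theta\tilde{\mathcal L},\tilde b)$ such that

$$\|G(z)-\tilde G(z)\|\le2\delta,\qquad z\in[1,1+\ell]. \tag{18}$$

Unless stated otherwise, functions are measured in the $L^2$ norm of the respective state space.

**Proposition 4.** *Let $\gamma\le\Xi^{-C}$. There are a linear map $J:\mathcal X\to L^2(\tilde\pi)$, a partition of $\tilde\Omega$ into sets $\Omega_1,\dots,\Omega_4$ with indicators $1_r$, and a reversible generator $\mathcal L'$ on $(\tilde\Omega,\tilde\pi)$ such that, with $X_r=Jx_r$:*

*(i) $J^*J$ differs negligibly from the identity, $1_r\approx J\chi_r$, and $\max_v|X_r(v)|=O^*(1)$;*

*(ii) $\mathcal L'J\approx J\mathcal L$ and $\mathcal L'1_r\approx\gamma(4\cdot1_r-1)$;*

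*(iii) $\|(1-1_r)X_r\|\lesssim O^*(\gamma)$, and $(1-1_r)X_{r,i}\approx0$ for $i\le2d$.*

*The implied constants do not depend on $\gamma$.*

*Proof.* Put $M=(1+\theta\mathcal L)^{-1}$, and define $M_0$ and $\tilde M$ likewise. Then

$$G(1+t)=\sum_{i\ge0}(-t)^i2^{-i-1}\bigl[\langle b_a,M^{i+1}b_{a'}\rangle\bigr].$$

Apply Lemma 1 to $G-\tilde G$, with $K=1$ and the largest $Q$ such that $\ell^Q\ge2\delta$. It shows that the moments $\langle b_a,M^ib_{a'}\rangle$, $1\le i\le2n+4$, differ negligibly from their counterparts. Hence, for coefficients $y_{ia}=O^*(1)$,

$$\Bigl\|\sum_{i=1}^{n+2}\sum_ay_{ia}M^ib_a\Bigr\|\approx\Bigl\|\sum_{i=1}^{n+2}\sum_ay_{ia}\tilde M^i\tilde b_a\Bigr\| . \tag{19}$$

*The map $J$.* Let $Ty=\sum_{i=1}^{n+1}\sum_ay_{ia}M^ib_a$, and define $T_0$ and $\tilde T$ likewise. We have the recurrence

$$x_{r,i+d}=(2-\mathcal L_0)x_{r,i}-x_{r,i-d}.$$

It expresses each $f\in\mathcal X$ through the functions $\mathcal L_0^ib_a$, $i\le n$, with coefficients $O^*(\|f\|)$. Apply this to $M_0^{-n-1}f$, and use

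$$M_0^{n+1}\mathcal L_0^i=\theta^{-i}M_0^{n+1-i}(1-M_0)^i.$$

We obtain a right inverse $V_0=O^*(1)$ of $T_0$ on $\mathcal X$. For functions supported on the $r$-th sphere, it uses only the outputs $b_{r,i,\pm}$. Since $T-T_0=O^*(\gamma)$, the map $V=V_0(TV_0)^{-1}=V_0+O^*(\gamma)$ is a right inverse of $T$.

Set $J=\tilde TV$. By (19), $J$ is an isometry up to a negligible error, and

$$\tilde MJ\approx JM,\qquad \tilde M\tilde b_a\approx JMb_a .$$

The pointwise bound in (i) holds because $\tilde M$ is stochastic. For the same reason, with $\tilde\chi_r=\sum_{i,\pm}\tilde b_{r,i,\pm}$, we have pointwise

$$|X_r|\le\Xi^C\Bigl(\gamma+\sum_{i=1}^{n+1}\tilde M^i\tilde\chi_r\Bigr). \tag{20}$$

By (17) and (19), the terms on the right satisfy

$$\|\tilde M^i\tilde\chi_r-J\chi_r\|\approx\|M^i\chi_r-\chi_r\|=O^*(\gamma). \tag{21}$$

*Regularization.* We have no bound on $\|\tilde{\mathcal L}\|$, so we use its Yosida approximation. The identity

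$$\theta\tilde M(\tilde{\mathcal L}J-J\mathcal L)=(JM-\tilde MJ)M^{-1}$$

shows that $\tilde M(\tilde{\mathcal L}J-J\mathcal L)$ is negligible. So is $\tilde M(\tilde b_a-Jb_a)$. Let $\eta>0$ be a negligible bound for both. For $\eta\le\tau\le\theta$, put

$$\tilde M_\tau=(1+\tau\tilde{\mathcal L})^{-1},\qquad \tilde{\mathcal L}_\tau=\tilde M_\tau\tilde{\mathcal L}=(1-\tilde M_\tau)/\tau .$$

Then $\tilde{\mathcal L}_\tau$ is a reversible generator. Both it and $\tilde M_\tau\tilde M^{-1}$ have norm at most $1/\tau$. Thus $\tilde{\mathcal L}_\tau J=\tilde M_\tau J\mathcal L+O^*(\eta/\tau)$, which implies $\tilde M_\tau J=J+O^*(\tau)$. It follows that

$$\tilde{\mathcal L}_\tau J-J\mathcal L=O^*(\tau+\eta/\tau),\qquad \tilde M_\tau\tilde b_a-Jb_a=O^*(\tau+\eta/\tau). \tag{22}$$

*The partition.* First take $\tau=\sqrt\eta$. The functions $\hat\chi_r=\tilde M_\tau\tilde\chi_r\approx J\chi_r$ are nonnegative, sum to $1$, and have negligible mutual inner products. Assign each state to an index $r$ at which $\hat\chi_r$ is largest. Since

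$$1-\max_r\hat\chi_r\le\sum_{r\ne r'}\hat\chi_r\hat\chi_{r'},$$

we get $1_r\approx J\chi_r$. This proves (i).

The first part of (iii) now follows from (20) and (21). For $i\le2d$, (22) gives $X_{r,i}\approx2d\,\tilde M_\tau(\tilde b_{r,i,+}-\tilde b_{r,i,-})$. The right side is bounded pointwise by $2d\hat\chi_r$ in modulus, which proves the second part.

*The generator.* Let $\eta'\ge\eta$ be a negligible bound for all $\|1_r-J\chi_r\|$. Now take $\tau=\sqrt{\eta'}$ and $\mathcal L'=\tilde{\mathcal L}_\tau$. Then $\mathcal L'(1_r-J\chi_r)\approx0$, and (ii) follows from (17) and (22). ∎

We now fix $\gamma=\delta^c$, with $c$ so small that all negligible quantities in Proposition 4 are $O^*(\gamma^2)$. This choice does not depend on the approximating chain. The condition on $\gamma$ in Proposition 4 holds once the exponent in $\delta\le\Xi^{-C}$ is large enough.

The next result says that a jump from $\Omega_r$ to $\Omega_{r'}$ must, on average, transform all $D$ coordinates by $U_{rr'}$.

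**Proposition 5.** *For $r\ne r'$, there is a positive measure $\omega_{rr'}$ on $\Omega_r\times\Omega_{r'}$ whose marginals are within $O^*(\gamma)$, in total variation, of the restrictions of $\tilde\pi$, and such that*

$$\int|X_{r'}(w)-U_{rr'}X_r(v)|^2\,d\omega_{rr'}(v,w)=O^*(\gamma).$$

*Proof.* Let $k_{vw}$ be the weights of $\mathcal L'$, and let $\omega_{rr'}$ be the restriction of $k_{vw}/\gamma$. For $v\in\Omega_r$,

$$\sum_{w\in\Omega_{r'}}k_{vw}=-\tilde\pi_v(\mathcal L'1_{r'})(v).$$

The claim about the marginals thus follows from Proposition 4(ii) and symmetry.

Write $U=U_{rr'}$. We evaluate

$$\Delta=\langle\mathcal L'UX_r,1_rX_{r'}\rangle-\langle1_rUX_r,\mathcal L'X_{r'}\rangle$$

in two ways. First, by the symmetry of the weights,

$$\Delta=\sum_{v\in\Omega_r,\ w\notin\Omega_r}k_{vw}\bigl(UX_r(v)\cdot X_{r'}(w)-UX_r(w)\cdot X_{r'}(v)\bigr).$$

Apart from the first product with $w\in\Omega_{r'}$, every product contains $X_r$ evaluated outside $\Omega_r$ or $X_{r'}$ evaluated outside $\Omega_{r'}$. By (i), (iii), and the estimate for the marginals,

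$$\Delta=\gamma\int UX_r(v)\cdot X_{r'}(w)\,d\omega_{rr'}+O^*(\gamma^2). \tag{23}$$

Second, insert (17) by means of (ii). Using (iii) and $\|1_rX_r\|^2=\frac14+O^*(\gamma)$, we obtain

$$\Delta=\langle(U\Lambda-\Lambda U)X_r,1_rX_{r'}\rangle+\frac\gamma4+O^*(\gamma^2). \tag{24}$$

The commutator vanishes unless $U=R^{\pm1}$. In that case, its nonzero entries lie in the first two rows and columns. It contributes only terms $\langle X_{r,j},1_rX_{r',i}\rangle$ with $i\le2$ or $j\le2$.

If $i\le2$, then $1_rX_{r',i}=O^*(\gamma^2)$ by (iii). If $j\le2$, then $1_rX_{r,j}=X_{r,j}+O^*(\gamma^2)$, and $\langle X_{r,j},X_{r',i}\rangle=O^*(\gamma^2)$ by (i). So the first term in (24) is $O^*(\gamma^2)$.

It follows that the integral in (23) equals $\frac14+O^*(\gamma)$. The same is true of the integrals of $|X_r(v)|^2$ and $|X_{r'}(w)|^2$. Expanding the square proves the claim. ∎

### 5.3 Counting the states

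**Theorem 3.** *Let $d\ge1$, $n\ge3$, $0<\ell\le1/128$, and $0<\delta\le(\ell^n/d)^C$. There is a finite chain with $\|L\|\le\ell$ and $16d$ outputs of equal mean that has the following property. Every chain with $\|G-\tilde G\|\le\delta$ on $[1,1+\ell]$ has at least $\delta^{-cdn}$ states.*

*Proof.* We first bound the number $N$ of states of a chain that satisfies (18). Let $\nu_r$ be the image under $X_r$ of the restriction of $\tilde\pi$ to $\Omega_r$. We measure distances between measures by testing against $1$-Lipschitz functions bounded by $1$. This distance is invariant under orthogonal maps.

By Proposition 5, the image of $\nu_r$ under $U_{rr'}$ is within $O^*(\sqrt\gamma)$ of $\nu_{r'}$. Since every $U_{1r}$ is the identity, all four measures are this close to one another. Consequently, $S$ and $R$ each move $\nu=\nu_2$ by $O^*(\sqrt\gamma)$.

Every $O\in SO(D)$ is a product of at most $D^2$ Givens rotations in adjacent coordinates. Each of these is within $\gamma^{1/4}$ of some $S^iR^tS^{-i}$ with $0\le i<D$ and $0\le t\le2\pi\gamma^{-1/4}$. Hence $O$ is within $D^2\gamma^{1/4}$ of a word of length $O^*(\gamma^{-1/4})$. The support of $\nu$ has radius $O^*(1)$, so $O$ moves $\nu$ by $O^*(\gamma^{1/4})$.

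Let $\phi(\xi)=\min\{1,\operatorname{dist}(\xi,\operatorname{supp}\nu)\}$. Averaging over the Haar probability measure gives

$$\iint\phi(O\xi)\,dO\,d\nu(\xi)=O^*(\gamma^{1/4}).$$

The mass and the second moment of $\nu$ are both $\frac14+O^*(\gamma)$. Thus $\nu\{|\xi|\ge\frac12\}\ge\Xi^{-C}$. It follows that, on some sphere of radius at least $\frac12$, the mean of $\phi$ is at most $\zeta=O^*(\gamma^{1/4})$.

At least half of this sphere lies within $2\zeta$ of the support of $\nu$, which has at most $N$ points. A ball of radius $2\zeta$ covers at most the fraction $(8\zeta)^{D-1}$ of the sphere. Hence

$$N\ge\tfrac12(8\zeta)^{-(D-1)}\ge\delta^{-cD}.$$

It remains to make the given chain finite. Let $\Pi$ be the conditional expectation for a finite partition of $\Omega$ into cells of positive measure. Then $\Pi L\Pi$ and the functions $\Pi b_a$ define a chain on the cells, with the same norm bound and the same means. As the mesh tends to zero, $\Pi$ converges strongly to the identity. So the response converges to $G$ uniformly on $[1,1+\ell]$. Choose a partition for which the difference is at most $\delta$. Every $\delta$-approximation of this finite chain satisfies (18). ∎

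## 6 Lower bounds for circuits

In this section, we combine Theorems 2 and 3, and we extend the result to frequency bands.

### 6.1 Proof of Theorem 1(b)

Put

$$d=\lfloor m/64\rfloor,\qquad p=16d,\qquad k=\min\{q,\lfloor\log_{128}(1/\varepsilon)\rfloor\},\qquad \ell=\varepsilon^{1/k}.$$

Then $\ell\le1/128$ and $k\ge cq_\varepsilon$. If the constant $C$ in Theorem 1(b) is large, then $k$ is large and $p/\ell\le\varepsilon^{-1/C-1/k}$. So Theorem 2 applies with tolerance $\sqrt\varepsilon$. Write its conclusion as an error bound $\varepsilon^{c_1}$.

Let $n=\lfloor c_2k\rfloor$, so that $d\ell^{-n}\le\varepsilon^{-1/C-c_2}$. Choose first $c_2$ small and then $C$ large. Then $n\ge3$, and Theorem 3 applies with $\delta=\varepsilon^{c_1}$. Take the chain that it provides, and form its circuit, which has $64d$ ports.

Suppose that an RCL circuit of size $N$ approximates this circuit with $e_q\le\varepsilon$. By (1),

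$$\|H(s)-\tilde H(s)\|\le13\varepsilon\|\mu_0\|\qquad\text{for }|s-1|\le\ell.$$

By (5), the eigenvalues of $H(\sqrt z)$ lie in $[3p,13p]$ for $z\in I$. Inversion therefore changes the relative error only by a constant factor, and $\|W-\tilde W\|\le\sqrt\varepsilon$ on $I$. Theorem 2 yields an $\varepsilon^{c_1}$-approximation of the chain with at most $N$ states. By Theorem 3,

$$N\ge\varepsilon^{-cdn}\ge\varepsilon^{-cmq_\varepsilon}.$$

If $m>64d$, join each remaining terminal to the datum node by a unit inductor. This leaves $\|\mu_0\|$ unchanged. In an approximating circuit, regard these terminals as internal nodes. Its transfer function is then replaced by a principal submatrix, and its size grows by at most $63$.

For RC circuits, replace each inductor of the given circuit by a resistor with the same coefficient $c_e$. The resulting transfer function is $W(s)^{-1}$. In an approximating RC circuit, make the reverse replacement. This gives an LC circuit of the same size, whose function $\tilde W$ is the inverse of the transfer function of the RC circuit. The argument above then applies unchanged. ∎

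### 6.2 Frequency bands

Let $\mathcal D$ be the open right half-plane in the case of RCL circuits, and $\mathbb C\setminus(-\infty,0]$ in the case of RC circuits. Let $\mathcal K\subset\mathcal D$ be a compact line segment of positive length. For RC circuits, this includes every band $\{\mathrm i\omega:\omega_1\le\omega\le\omega_2\}$ with $0<\omega_1<\omega_2$. Put

$$e_{\mathcal K}=\max_{\mathcal K}\|H-\tilde H\|\big/\max_{\mathcal K}\|H\|.$$

**Corollary 1.** *In either class of circuits, for $m\ge64$ and $\varepsilon\le m^{-C_{\mathcal K}}$, the worst-case size needed to attain $e_{\mathcal K}\le\varepsilon$ is $\exp(\Theta(m\log^2(1/\varepsilon)))$. The constants depend only on $\mathcal K$.*

*Proof.* Let $y\ne0$ be real. The function $y^TH(s)y$ has positive real part on $\mathcal D$ in the RCL case, and $\sqrt s\,y^TH(s)y$ does in the RC case. By the Schwarz lemma, $\|H(s)\|/\|H(1)\|$ is bounded above and below on compact subsets of $\mathcal D$, uniformly over all circuits.

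If $e_{\mathcal K}\le1$ or $e_\infty\le1$, then $(H-\tilde H)/\|H(1)\|$ is therefore uniformly bounded on such subsets. By the two-constants theorem [15], a bound $t\le1$ for this function on a segment or disc implies a bound $C't^{c'}$ on any fixed compact subset. Here $c',C'>0$ depend only on the two sets. Using Cauchy's estimate on $|s-1|=\frac34$, we obtain

$$e_{\mathcal K}\le C'e_\infty^{c'},\qquad e_\infty\le C'e_{\mathcal K}^{c'}.$$

The claim follows from Theorem 1 with $q=\infty$. ∎

## 7 Concluding remarks

We have determined, up to constants in the exponent, the worst-case size of reduced circuits with positive, uncoupled elements, for at least $64$ ports and accuracy $\varepsilon\le m^{-C}$. In this range, passivity, reciprocity, and second-order form can be preserved with $O(m\log(1/\varepsilon))$ variables. Requiring the model to be a circuit raises the cost to $\exp(\Theta(m\log^2(1/\varepsilon)))$. This holds for every reduction method, whether or not it is based on projection. Some restriction on couplings is essential, since ideal transformers allow every passive reciprocal model to be synthesized with as many reactive elements as its degree [1].

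Several cases remain open. Our lower bound does not cover $2\le m<64$, a small number of moments, or constant accuracy with many ports, and we have not optimized the constants. Some condition on $q$ is needed, because Kron reduction [10] matches one moment without any internal nodes. We also do not know whether RC circuits can be reduced much further when inductors are admitted in the reduced circuit. Finally, the circuits in Section 6 are designed to be difficult. It would be useful to identify properties of actual interconnect layouts that guarantee small reduced circuits.
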